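# Minibatch Augmentation Invariant Manifold Learning Is Asymptotically Isometric

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised representations are usually explained as eigenfunctions of a linear operator. The encoders used in practice, however, are trained with penalties evaluated on minibatches or with normalized outputs, and their objectives are not eigenvalue problems. We determine what is learned in augmentation invariant manifold learning, whose existing guarantees concern only its eigenvector form. In the continuum limit and with a wide output, the minibatch loss has no spurious local minima. Its minimizer is augmentation invariant, is unique up to rotation, and solves a nonlinear Schrödinger system. Our main theorem describes this minimizer under strong regularization, on every closed manifold and uniformly over all batch sizes. It is an embedding, and one scalar equation of Thomas–Fermi type gives its norm, all its pairwise distances and the number of dimensions it uses. Large batches distort lengths by a power of the sampling density. Small batches remove this distortion and recover the latent manifold isometrically up to scale. For the small-noise normalized spectral contrastive loss, the same theorem yields the density exponent of optimal quantization. We also prove a finite-sample guarantee for the downstream $k$-nearest neighbor classifier.

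## 1 Introduction

### 1.1 Minibatches in Self-Supervised Learning

A self-supervised loss pulls augmented copies of a sample together and uses a second term to prevent collapse. The prevailing account of such losses is spectral: their population versions are minimized by the leading eigenfunctions of a linear operator (HaoChen et al., 2021; Balestriero and LeCun, 2022). Wang (2022) gave this account a geometric meaning. Augmentation invariant manifold learning, introduced there, recovers Laplacian eigenfunctions of the manifold that remains when the nuisance variables are removed. A classifier built on them pays only for the dimension of that manifold.

The method has two forms. The guarantees are proved for an eigenvector computation. Large data sets are handled by stochastic optimization, which is expected to reproduce the eigenvectors. Its orthogonality penalty, like that of Barlow Twins (Zbontar et al., 2021), is a nonlinear function of a minibatch, so its expectation differs from the population penalty. This bias is known and is usually treated as an error to be removed (Pfau et al., 2019; Dai et al., 2026).

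What does the biased loss learn? Can it send different latent points to the same representation? How does it distort distances, and how many output dimensions does it use? We answer these questions with sharp constants.

### 1.2 A Manifold Model and a Minibatch Loss

We use the model of Wang (2022), writing $d$ for the dimension called $d_s$ there.

**Assumption 1.** The data lie on $\mathcal M=T(\mathcal N_s\times\mathcal N_v)\subset\mathbb R^D$. Here $T$ is a smooth isometric embedding, and $\mathcal N_s,\mathcal N_v$ are smooth closed connected Riemannian manifolds of dimensions $d,d_v\ge1$. The latent variables $\phi_1,\dots,\phi_m$ are independent with law $\mu=f\,d\mathrm{vol}$, where $f$ is smooth and positive. An augmented copy of sample $i$ is $T(\phi_i,\psi)$, with a fresh uniform $\psi\in\mathcal N_v$.

Each training step draws a uniform subset $\mathcal S$ of $b\ge2$ samples, a uniform permutation $\pi$ of $\mathcal S$ without fixed points, and two augmented copies $X_i',X_i''$ of each sample. The loss of an encoder $\Theta:\mathcal M\to\mathbb R^N$ is

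$$
\hat\ell(\Theta)=\sum_{i\in\mathcal S}e^{-\|X_i'-X''_{\pi(i)}\|^2/t}\|\Theta(X_i')-\Theta(X''_{\pi(i)})\|^2+\lambda_1\sum_{i\in\mathcal S}\|\Theta(X_i')-\Theta(X_i'')\|^2+\lambda_2\|\mathbf M-I\|_F^2, \tag{1}
$$

where $\mathbf M=\sum_{i\in\mathcal S}\Theta(X_i')\Theta(X_i'')^\top$. This is the loss of Algorithm 2 in Wang (2022), with negative pairs taken from distinct samples and the penalty summed over all entries. The original penalty uses only the upper triangle, and Section 4 covers that version as well.

### 1.3 A Peek at the Learned Geometry

Let $\lambda$ be the weight $\lambda_2$ in the units fixed in Section 2.1, and suppose it is large. The optimal representation changes character at $b\asymp\lambda^{d/2}$.

| | $b\ll\lambda^{d/2}$ | $b\gg\lambda^{d/2}$ |
|---|---|---|
| Norm at $\phi$ | $1$ | $\propto f(\phi)^{-(d+2)/4}$ |
| Stretch of lengths at $\phi$ | constant | $\propto f(\phi)^{-(d+4)/4}$ |
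| Dimensions used | $\asymp(\lambda b)^{d/(d+2)}$ | $\asymp\lambda^{d/2}$ |

For example, let $\mathcal N_s$ be the unit circle, fix $b$, and put $p_0=(3\pi\lambda(b-1)/2)^{1/3}$. Whatever the density $f$, the optimal encoder traces a simple closed curve near the unit sphere. The curve spans about $2p_0$ dimensions and has nearly constant speed $p_0/\sqrt5$. The loss contains no density estimate. The correction for $f$ comes entirely from the minibatch.

### 1.4 Contributions and Comparisons with Existing Works

1. We find the geometry of the minimizer of the minibatch loss (Theorem 2). The guarantees of Wang (2022, 2025) and Vigder et al. (2026) concern graph Laplacians. Garrido et al. (2023) noted that covariance penalties contain the fourth powers of the sample norms, and Dai et al. (2026) discuss the minibatch bias and its removal. To our knowledge, the distances and the rank of the biased minimizer have not been determined before.

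2. We obtain isometric identifiability for arbitrary closed manifolds and smooth positive densities (Corollary 1). Zimmermann et al. (2021) prove identifiability for contrastive learning with uniform latent variables on a sphere or a convex body. Almost isometric spectral embeddings are classical (Bérard et al., 1994; Portegies, 2016), but require an explicit density correction on nonuniform data (Coifman and Lafon, 2006). Fanuel et al. (2022) study a related semidefinite embedding with a constrained diagonal. Our landscape result uses the rank-deficiency argument of Burer and Monteiro (2003) and Journée et al. (2010).

3. The main theorem is a uniform, pointwise Thomas–Fermi limit. Such limits go back to Lieb and Simon (1977). Pointwise versions are known when the self-consistent potential is a convolution of the density with a fixed kernel (Conlon, 1983; Nguyen, 2023). Here the potential is a large multiple of the density itself, or a Lagrange multiplier, so it could oscillate on the scale of one wavelength. We exclude this by a rigidity lemma on $\mathbb R^d$ and a continuation argument in the batch size. The lemma uses an analogue of the response function of Lindhard (1954).

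## 2 The Minibatch Objective

### 2.1 Continuum Limit

Put

$$
c_t=\frac{t(\pi t)^{(d+d_v)/2}}{2\,\mathrm{Vol}\,\mathcal N_v},\qquad \lambda=\frac{2\lambda_2}{c_t}>0,\qquad \nu=\frac{2\lambda_1}{c_t}\ge0 .
$$

Let $\bar\Theta(\phi)$ be the average of $\Theta$ over the fiber of $\phi$. Let $\Theta^\perp=\Theta-\bar\Theta$, and let $v(\phi)$ be the fiber average of $\|\Theta^\perp\|^2$. Up to scale and an additive constant, stochastic gradient descent on (1) targets

$$
L_{m,t}(\Theta)=\frac{\mathbb E[\hat\ell(\Theta)\mid\phi_1,\dots,\phi_m]}{bc_t}-\frac\lambda2\Big(\frac Nb-1\Big).
$$

Write $\|\mathbf M\|_F^2=\sum_{i,j}\langle\Theta(X_i'),\Theta(X_j')\rangle\langle\Theta(X_i''),\Theta(X_j'')\rangle$ and separate the terms with $i=j$. This gives $L_{m,t}=\frac1{m(m-1)}\sum_{i\ne j}U(\phi_i,\phi_j)$, where

$$
U(\phi,\phi')=U_0(\phi,\phi')+\frac{\lambda(b-1)}2\langle\bar\Theta(\phi),\bar\Theta(\phi')\rangle^2+\Big[\nu v+\frac\lambda2\big((\|\bar\Theta\|^2-1)^2+2\|\bar\Theta\|^2v+v^2\big)\Big](\phi).
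$$

Here $U_0(\phi,\phi')$ is the average of $c_t^{-1}e^{-\|x-x'\|^2/t}\|\Theta(x)-\Theta(x')\|^2$ over the two fibers.

Let $P$ be the law of one augmented copy. By Lemma 4 in the supplement, as $m\to\infty$ and $t\to0$ slowly enough, $L_{m,t}$ converges to

$$
J_{\mathcal M}(\Theta)=J(\bar\Theta)+\int f\|\nabla\Theta^\perp\|^2dP+\int\Big(\nu v+\lambda\|\bar\Theta\|^2v+\frac\lambda2v^2\Big)d\mu . \tag{2}
$$

The functional $J$ acts on maps $\Theta:\mathcal N_s\to\mathbb R^N$ by

$$
J(\Theta)=\int a\|\nabla\Theta\|^2d\mu+\frac A2\iint\langle\Theta(\phi),\Theta(\phi')\rangle^2d\mu\,d\mu+\frac B2\int(\|\Theta\|^2-1)^2d\mu , \tag{3}
$$

with

$$
a=f,\qquad A=\lambda(b-1),\qquad B=\lambda. \tag{4}
$$

We study (3) for any smooth $a>0$, any $A\in(0,\infty)$ and any $B\in(0,\infty]$. The value $B=\infty$ stands for the constraint $\|\Theta\|\equiv1$. Encoders range over $W^{1,2}\cap L^4$. The first term of (3) is the quadratic form of

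$$Hu=-f^{-1}\mathrm{div}(af\nabla u)\quad\text{on }L^2(\mu).$$

We identify the Gram kernel $K(\phi,\phi')=\langle\Theta(\phi),\Theta(\phi')\rangle$ with its integral operator on $L^2(\mu)$.

### 2.2 Landscape Analysis

A critical point is *second-order* if its second variation is nonnegative.

**Theorem 1.** *Suppose Assumption 1 holds and $B<\infty$. Let $N_0$ be the number of eigenvalues of $H$ in $[0,B]$, counted with multiplicity.*

*(a) Every critical point of $J_{\mathcal M}$ is augmentation invariant, even when $\nu=0$.*

*(b) If $N>N_0$, then $J$ has a minimizer, and every second-order critical point minimizes $J$ over encoders of all widths. All such minimizers are smooth and have the same Gram kernel.*

*(c) This kernel satisfies*

$$
K=A^{-1}(\Lambda-H)_+,\qquad \Lambda(\phi)=B\big(1-K(\phi,\phi)\big), \tag{5}
$$

*where $(\cdot)_+$ is the positive part of a self-adjoint operator.*

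We write $\Theta^*$ for the minimizer, which is unique up to orthogonal maps and padding by zeros. We write $N_*$ for the rank of $K$. Every width $N\ge N_*$ attains the minimum.

By (5), the coordinates of $\Theta^*$ can be taken to be eigenfunctions of a Schrödinger operator whose potential depends on $\Theta^*$ itself. It remains to find this potential.

## 3 Geometry of the Learned Representation

### 3.1 A Thomas–Fermi Law

Let $\omega_d$ be the volume of the unit ball, and define

$$
c_d=\int_{\mathbb R^d}(1-|\zeta|^2)_+\frac{d\zeta}{(2\pi)^d}=\frac{2\omega_d}{(d+2)(2\pi)^d},\qquad 
\Phi(|z|)=\frac1{c_d}\int_{\mathbb R^d}(1-|\zeta|^2)_+e^{i\zeta\cdot z}\frac{d\zeta}{(2\pi)^d}.
$$

Then $\Phi(u)<1$ for $u>0$, $\Phi(u)\to0$ as $u\to\infty$, and $1-\Phi(u)\sim u^2/(2d+8)$ as $u\to0$. For each $\phi$, let $p(\phi)$ be the unique positive solution of

$$
\rho(\phi)+\frac{a(\phi)p(\phi)^2}{B}=1,\qquad\text{where}\quad \rho(\phi)=\frac{c_d\,a(\phi)\,p(\phi)^{d+2}}{A f(\phi)} . \tag{6}
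$$

We write $x=(1\pm\eta)y$ for $|x-y|\le\eta y$.

**Theorem 2.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, $\mathcal N_s$, $f$ and $a$, with the following property. For all $A\in[C_\eta,\infty)$ and $B\in[C_\eta,\infty]$, the functional $J$ has a $C^1$ minimizer $\Theta^*$ over encoders of all widths, and its Gram kernel is unique. For all $\phi,\phi'\in\mathcal N_s$,*

$$
\|\Theta^*(\phi)\|^2=(1\pm\eta)\rho(\phi), \tag{7}
$$

$$
\|\Theta^*(\phi)-\Theta^*(\phi')\|^2=(1\pm\eta)\big(\rho(\phi)+\rho(\phi')\big)\Big(1-\Phi\big(p(\phi)\,d_{\mathcal N_s}(\phi,\phi')\big)\Big). \tag{8}
$$

*The rank is*

$$
N_*=(1\pm\eta)\frac{\omega_d}{(2\pi)^d}\int_{\mathcal N_s}p^d\,d\mathrm{vol}. \tag{9}
$$

The error in (8) is relative and holds for every pair of points, so $\Theta^*$ is injective. Letting $\phi'\to\phi$ gives, for every unit tangent vector $e$,

$$
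\|d\Theta^*_\phi(e)\|^2=(1\pm\eta)\frac{\rho(\phi)p(\phi)^2}{d+4}. \tag{10}
$$

Thus $\Theta^*$ is an almost conformal embedding. Under (4), the hypothesis is simply $\lambda\ge C_\eta$, with no condition on the batch size. Together with Theorem 1, this establishes both properties sought by Wang (2022), augmentation invariance and local similarity, for the minibatch loss.

### 3.2 The Role of the Batch Size

**Corollary 1.** *Assume (4), let $\lambda\to\infty$, and let $b\ge2$ depend on $\lambda$. The following estimates are uniform over points and unit tangent vectors.*

*(a) Suppose $b=o(\lambda^{d/2})$, and put $p_0=(\lambda(b-1)/c_d)^{1/(d+2)}$. Then $\|\Theta^*\|\to1$ and*

$$
\|\Theta^*(\phi)-\Theta^*(\phi')\|^2=(2+o(1))\big(1-\Phi(p_0\,d_{\mathcal N_s}(\phi,\phi'))\big),
$$

$$
\|d\Theta^*_\phi(e)\|\sim\frac{p_0}{\sqrt{d+4}},\qquad N_*\sim\frac{\omega_d\,\mathrm{Vol}\,\mathcal N_s}{(2\pi)^d}\,p_0^d .
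$$

*If $f$ is not constant, then for large $\lambda$ the span of the coordinates of $\Theta^*$ has no basis of eigenfunctions of $H$.*

*(b) Suppose $b/\lambda^{d/2}\to\infty$. Then*

$$
\|d\Theta^*_\phi(e)\|^2\sim\frac{c_d\lambda^{(d+2)/2}}{(d+4)b}f(\phi)^{-(d+4)/2},\qquad N_*\sim\frac{\omega_d\lambda^{d/2}}{(2\pi)^d}\int f^{-d/2}d\mathrm{vol}.
$$

The formulas in (a) do not involve $f$. In particular, path lengths in the image of $\Theta^*$ recover all geodesic distances of $\mathcal N_s$, up to one known scale and a vanishing relative error. The formula for $N_*$ is a law of dimensional collapse: output dimensions beyond $N_*$ stay unused, and $N_*$ grows like $b^{d/(d+2)}$ until $b\asymp\lambda^{d/2}$.

### 3.3 Normalized Contrastive Learning

Apply the spectral contrastive loss of HaoChen et al. (2021) to $\sqrt{R_0}\,\Theta$, with $\|\Theta\|\equiv1$. Up to an affine change, it equals

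$$\mathbb E\|\Theta(\phi)-\Theta(\phi^+)\|^2+R_0\iint K^2\,d\mu\,d\mu .$$

Suppose $\phi^+$ is an isotropic perturbation of $\phi$ with variance $\varsigma^2$ per coordinate. Replace the first term by its small-noise form $\varsigma^2\int\|\nabla\Theta\|^2d\mu$. The result is a multiple of (3) with $a=1$, $A=2R_0/\varsigma^2$ and $B=\infty$.

Equation (6) now gives $p=(Af/c_d)^{1/(d+2)}$. By Theorem 2, the minimizer stretches lengths in proportion to $f^{1/(d+2)}$, and hence volumes in proportion to $f^{d/(d+2)}$. The latter is the point density of an optimal quadratic quantizer (Zador, 1982; Graf and Luschgy, 2000).

## 4 Benefits for Downstream Analysis

We now return to finite $m$ and positive $t$. Let $(X_1,Y_1),\dots,(X_s,Y_s)$ be an i.i.d. labeled sample, independent of the encoder, with $X_i\sim P$ and $Y_i\in\{-1,1\}$. Put $\gamma(x)=\mathbb P(Y=1\mid X=x)$. Let $r(\hat h_{\hat\Theta})$ be the excess misclassification risk of the $k$-nearest neighbor classifier built on $\hat\Theta$, averaged over the labeled sample.

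**Assumption 2.** The value $\gamma(T(\phi,\psi))$ depends only on $\phi$ and is $\alpha$-Hölder in $\phi$, with $0<\alpha\le1$. Moreover, $\mathbb P(0<|\gamma(X)-1/2|\le u)\le C_0u^\beta$ for all $u>0$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $b\ge2$, $\nu\ge0$, $\lambda\ge C_{1/2}$ and $R\ge\|\Theta^*\|_{C^2}$. Take $t=m^{-2/(d+2)^2}$ and $k=\lceil s^{2\alpha/(2\alpha+d)}\rceil$. With probability at least $1-m^{-2}$, the following holds for all $\delta\in[0,1]$ and all encoders with $\|\hat\Theta\|_{C^2}\le R$ and $L_{m,t}(\hat\Theta)\le L_{m,t}(\Theta^*)+\delta$:*

$$
\sup_{x,x'\in\mathcal M}\Big|\|\hat\Theta(x)-\hat\Theta(x')\|-\|\Theta^*(x)-\Theta^*(x')\|\Big|\le C\epsilon_m,
\qquad
r(\hat h_{\hat\Theta})\le C\Big(s^{-\frac{\alpha(1+\beta)}{2\alpha+d}}+\epsilon_m^{\alpha(1+\beta)}\Big).
$$

*Here $\epsilon_m=(\delta+m^{-1/(d+2)^2})^{1/(4d+d_v+4)}$, and $C$ does not depend on $m$, $s$, $\delta$ or the width $N$.*

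The $C^2$ norm uses the Euclidean norm of $\mathbb R^N$. The rate in $s$ is the one Wang (2022) obtained for the eigenvector form. The slack $\delta$ absorbs approximation and optimization error. We have not optimized the exponent in $m$.

The slack also absorbs the choice of penalty. Suppose only the upper triangle of $\mathbf M-I$ is penalized. Since $\mathbf M$ and $\mathbf M^\top$ have the same law, the expected penalty at $\sqrt2\,\Theta$ is

$$2\,\mathbb E\|\mathbf M-I\|_F^2-N+2\,\mathbb E\sum_l\mathbf M_{ll}^2 ,$$

where $\mathbf M$ is formed from $\Theta$. The first two terms of (1) also double. The sum $\sum_l\mathbf M_{ll}^2$ is nonnegative, and its average over rotations of $\Theta$ is at most $3b^2R^4/N$. So if $N\ge N_*$ and $\sqrt2\,\hat\Theta$ minimizes the upper-triangular loss subject to $\|\hat\Theta\|_{C^2}\le R$, comparison with a suitable rotation of $\Theta^*$ shows that Theorem 3 applies with $\delta=O(1/N)$.

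## 5 Concluding Remarks

The minibatch turns an eigenvalue problem into the self-consistent equation (5). Under strong regularization, this equation reduces pointwise to the scalar equation (6). For the weights in (1), the density cancels from the dominant term of (6) when batches are small, and this is why the representation is isometric.

Our results have three limitations. Theorem 2 is proved by compactness and gives no explicit value of $C_\eta$. Theorem 3 lets $m\to\infty$ and $t\to0$ with $\lambda$ and $b$ fixed. Theorem 1 concerns the landscape in function space, not the parameters of a network. It would also be interesting to find the analogue of (6) for penalties with batch normalization.

## References

- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Balestriero, R. and LeCun, Y. (2022). Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. *NeurIPS*.
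- Bérard, P., Besson, G. and Gallot, S. (1994). Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4.
- Burer, S. and Monteiro, R. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95.
- Coifman, R. and Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.* 21.
- Conlon, J. (1983). Semi-classical limit theorems for Hartree–Fock theory. *Comm. Math. Phys.* 88.
- Dai, B., Li, N. and Schuurmans, D. (2026). Spectral ghost in representation learning. arXiv:2601.20154.
- Fanuel, M., Aspeel, A., Delvenne, J.-C. and Suykens, J. (2022). Positive semi-definite embedding for dimensionality reduction and out-of-sample extensions. *SIAM J. Math. Data Sci.* 4.
- Garrido, Q., Chen, Y., Bardes, A., Najman, L. and LeCun, Y. (2023). On the duality between contrastive and non-contrastive self-supervised learning. *ICLR*.
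- Gilbarg, D. and Trudinger, N. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- HaoChen, J., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Journée, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20.
- Kato, T. (1976). *Perturbation Theory for Linear Operators*. Springer.
- Lieb, E. and Simon, B. (1977). The Thomas–Fermi theory of atoms, molecules and solids. *Adv. Math.* 23.
- Lindhard, J. (1954). On the properties of a gas of charged particles. *Dan. Mat. Fys. Medd.* 28.
- Nguyen, N. N. (2023). Weyl laws for interacting particles. arXiv preprint.
- Pfau, D., Petersen, S., Agarwal, A., Barrett, D. and Stachenfeld, K. (2019). Spectral inference networks. *ICLR*.
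- Portegies, J. (2016). Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69.
- Reed, M. and Simon, B. (1980). *Methods of Modern Mathematical Physics I*. Academic Press.
- Vigder, Y., Hoyos, P., Thong, D., Andén, J., Kileel, J. and Moscovich, A. (2026). Group invariant spectral embedding. arXiv:2607.08987.
- Wang, S. (2022). Augmentation invariant manifold learning. arXiv:2211.00460.
- Wang, S. (2025). On linear separation capacity of self-supervised representation learning. *J. Mach. Learn. Res.* 26.
- Zador, P. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28.
- Zbontar, J., Jing, L., Misra, I., LeCun, Y. and Deny, S. (2021). Barlow Twins: self-supervised learning via redundancy reduction. *ICML*.
- Zimmermann, R., Sharma, Y., Schneider, S., Bethge, M. and Brendel, W. (2021). Contrastive learning inverts the data generating process. *ICML*.

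# Supplement

## S1 Proof

The constants $C$ and $c$ may change from line to line. Lemmas 1–4 are stated and proved in Section S1.5.

### S1.1 Proof of Theorem 1

**Step 1: invariance.** By (2), $J_{\mathcal M}(\bar\Theta+y\Theta^\perp)$ is a polynomial in $y^2$ with nonnegative coefficients. At a critical point its derivative at $y=1$ vanishes, which forces $\nabla\Theta^\perp=0$. Since $\Theta^\perp$ has mean zero, $\Theta^\perp=0$.

**Step 2: critical points of $J$.** Given $\Theta=(\theta_l)$, put $\Lambda=B(1-\|\Theta\|^2)$ and $S=H+AK-\Lambda$. Let $S[u]$ denote the quadratic form of $S$. For any $\Theta'$ of any width, expanding the squares in (3) gives

$$
J(\Theta')-J(\Theta)=\sum_lS[\theta_l']-\sum_lS[\theta_l]+\frac A2\|K'-K\|_{L^2(\mu\otimes\mu)}^2+\frac B2\big\|\|\Theta'\|^2-\|\Theta\|^2\big\|_{L^2(\mu)}^2. \tag{S1}
$$

Hence a critical point satisfies $S\theta_l=0$ weakly. Rotate $\Theta$ so that its coordinates are orthogonal in $L^2(\mu)$. Then $K\theta_l=\|\theta_l\|_2^2\theta_l$, and

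$$
H\theta_l+B\|\Theta\|^2\theta_l=(B-A\|\theta_l\|_2^2)\theta_l. \tag{S2}
$$

Testing with $\theta_l$ gives $\|\theta_l\|_2^2\le B/A$. Kato's inequality gives $H|\theta_l|\le B|\theta_l|$. The local bound for subsolutions (Gilbarg and Trudinger, 2001, Theorem 8.17) then yields

$$
\|\theta_l\|_\infty\le C(B)\|\theta_l\|_2\le C(B)\sqrt{B/A}. \tag{S3}
$$

Elliptic regularity applied to (S2) shows that $\Theta$ is smooth. Every $u$ in the span of the $\theta_l$ has $S[u]=0$, so $\langle u,Hu\rangle\le B\|u\|_2^2$. By the min–max principle, this span has dimension at most $N_0$.

**Step 3: global optimality.** Let $N>N_0$. A minimizing sequence is bounded in $W^{1,2}\cap L^4$. The Dirichlet term and $\int\|\Theta\|^4d\mu$ are weakly lower semicontinuous, and the other terms are continuous in $L^2$. By Rellich's theorem a minimizer exists.

Let $\Theta$ be any second-order critical point. By Step 2 we may assume $\theta_N=0$. Replacing $\theta_N$ by $yu$, with $u$ smooth, changes $J$ by $y^2S[u]+O(y^4)$. Therefore $S\succeq0$. Now (S1) shows that $\Theta$ is optimal over all widths, and that

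$$
J(\Theta')-J(\Theta)\ge\tfrac A2\|K'-K\|_2^2 . \tag{S4}
$$

Finally, $\Lambda-H=AK-S$ with $K\succeq0$, $S\succeq0$ and $SK=0$. Hence $AK=(\Lambda-H)_+$. ∎

### S1.2 Proof of Theorem 2

Steps 1–4 show that $\Lambda/(ap^2)\to1$ uniformly as $\min(A,B)\to\infty$. Step 5 deduces the theorem.

**Step 1: rescaling.** Both terms in (6) are at most $1$, and one of them is at least $1/2$. Thus $p\asymp\min(A^{1/(d+2)},B^{1/2})$ uniformly on $\mathcal N_s$. Differentiating (6) gives

$$(2+d\cdot\rho)\nabla\log p=\rho\nabla\log f-\nabla\log a.$$

So $\log p$ and $\log\rho$ are Lipschitz, uniformly in $A$ and $B$.

Consider parameters with $\min(A_n,B_n)\to\infty$, points $\phi_n\in\mathcal N_s$, and measurable potentials with $|\Lambda_n|\le2ap_n^2$. Let $g$ be the metric of $\mathcal N_s$, put $h_n=1/p_n(\phi_n)\to0$, and define

$$
g_n=\frac{g}{h_n^2},\quad \mu_n=\frac{\mu}{f(\phi_n)h_n^d},\quad H_n=\frac{h_n^2H}{a(\phi_n)},\quad V_n=\frac{h_n^2\Lambda_n}{a(\phi_n)},\quad \mathcal L_n=V_n-H_n .
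$$

The $V_n$ are uniformly bounded. We use $g_n$-normal coordinates $z$ centered at $\phi_n$. On bounded sets, the density of $\mu_n$ converges smoothly to $1$, and the coefficients of $H_n$ converge smoothly to those of $-\Delta$. Also,

$$
h_n^2\,ap_n^2/a(\phi_n)\to1\quad\text{locally uniformly}. \tag{S5}
$$

Let $\kappa_n$ be the kernel of $(\mathcal L_n)_+$ with respect to $\mu_n$. By (6), the kernel of $K_n=A_n^{-1}(\Lambda_n-H)_+$ with respect to $\mu$ is

$$
K_n=\rho_n(\phi_n)\,\kappa_n/c_d. \tag{S6}
$$

We need three functions on $\mathcal N_s$. Let $\varrho_n$ be the diagonal of $\kappa_n$, and $\sigma_n$ the diagonal of the kernel of $(\mathcal L_n)_+^2$. Let $\tau_n$ be $a/a(\phi_n)$ times the diagonal of $\nabla_1\cdot\nabla_2\kappa_n$, computed in $g_n$. If $\mathcal L_nu=Eu$, then

$$\tfrac12H_n(u^2)=(V_n-E)u^2-\frac{a}{a(\phi_n)}|\nabla u|_{g_n}^2 .$$

Multiplying by $E_+$ and summing over an orthonormal eigenbasis gives

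$$
\tfrac12H_n\varrho_n=V_n\varrho_n-\tau_n-\sigma_n. \tag{S7}
$$

For bounded $V$ on $\mathbb R^d$, define $\varrho_V,\tau_V,\sigma_V$ in the same way from $V+\Delta$.

**Step 2: a forbidden value of the error.** For finite $B$, let $\Lambda$ be as in (5), and put

$$\mathcal E(A,B)=\max_{\mathcal N_s}\big|\Lambda/(ap^2)-1\big| .$$

Fix $0<\eta\le r_0$, where $r_0$ is the constant of Lemma 3. We claim that $\mathcal E(A,B)\ne\eta$ whenever $\min(A,B)$ is large enough.

Otherwise, take a sequence with $\min(A_n,B_n)\to\infty$ and $\mathcal E(A_n,B_n)=\eta$. Rescale at a point $\phi_n$ where the maximum is attained, so that $|V_n(\phi_n)-1|=\eta$. By (6), $\Lambda_n/B_n=(1-\rho_n(\phi_n))V_n$. With (S6), the second equation in (5) becomes

$$
\varrho_n=c_d-\varepsilon_n(V_n-1),\qquad \varepsilon_n=c_d\,\frac{1-\rho_n(\phi_n)}{\rho_n(\phi_n)}. \tag{S8}
$$

By Lemma 1(a), the functions $\varrho_n,\tau_n,\sigma_n$ are uniformly bounded and uniformly Hölder in $g_n$. Evaluating (S8) at $\phi_n$ shows that $\varepsilon_n$ is bounded. We may thus assume $\varepsilon_n\to\varepsilon\in[0,\infty)$.

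We next show that a subsequence of $V_n$ converges locally uniformly. If $\varepsilon>0$, this follows from (S8) and the Arzelà–Ascoli theorem. If $\varepsilon=0$, put $w_n=(\tau_n+\sigma_n)/c_d$. Substituting (S8) into (S7) gives

$$
\big(c_d+\tfrac{\varepsilon_n}2H_n\big)V_n=c_dw_n+\varepsilon_nV_n(V_n-1).
$$

Given $\delta>0$, mollify $w_n$ at a fixed small $g_n$-scale. This gives $\tilde w_n$ with $\|\tilde w_n-w_n\|_\infty\le\delta$ and $\|H_n\tilde w_n\|_\infty\le C(\delta)$. The maximum principle on $\mathcal N_s$ yields $\|V_n-\tilde w_n\|_\infty\le\delta+C(\delta)\varepsilon_n$. Hence $\|V_n-w_n\|_\infty\to0$, and the Arzelà–Ascoli theorem applies to $w_n$.

Let $V$ be the limit. By (S5), $\|V-1\|_\infty=|V(0)-1|=\eta$. By Lemma 1(b), equations (S7) and (S8) pass to the limit:

$$
\varrho_V=c_d-\varepsilon(V-1),\qquad -\tfrac12\Delta\varrho_V=V\varrho_V-\tau_V-\sigma_V, \tag{S9}
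$$

the second in the sense of distributions. Lemma 3 gives $V\equiv1$, a contradiction.

**Step 3: continuation from infinite batch size.** Fix $B<\infty$. By (S3), $\|\Theta^*\|_\infty^2\le C(B)/A$. So as $A\to\infty$, both $\Lambda$ and $ap^2$ tend uniformly to $B$, and $\mathcal E(A,B)\to0$.

Moreover, $A\mapsto\mathcal E(A,B)$ is continuous. Indeed, let $A$ range over a compact subset of $(0,\infty)$. By (S2) and (S3), the minimizers of width $N_0+1$ are bounded in every $W^{2,q}$ with $q<\infty$, and hence precompact in $C^1$. Any limit along $A_j\to A$ is a minimizer at $A$. Since the Gram kernel is unique, it depends continuously on $A$ in the uniform norm.

Step 2 and the intermediate value theorem now give a constant $C'_\eta$ such that

$$
\mathcal E(A,B)<\eta\qquad\text{for all finite }A,B\ge C'_\eta . \tag{S10}
$$

**Step 4: the case $B=\infty$.** Fix $A\ge C'_{r_0}$ and let $B\to\infty$. Then $p$ converges uniformly to its value at $B=\infty$. By (S10), the potentials $\Lambda$ are positive and uniformly bounded. By (5), the ranks are bounded and $\|\Theta^*\|\le1$. Choose the coordinates of $\Theta^*$ to be zero or eigenfunctions of $\Lambda-H$ with positive eigenvalues. They are then bounded in every $W^{2,q}$.

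Along a subsequence, $\Theta^*$ converges in $C^1$ to some $\Theta$, and the potentials converge weak-$*$ in $L^\infty$ to some $\Lambda$. Equation (5) gives $\|\Theta\|\equiv1$. The relations $S\succeq0$ and $S\theta_l=0$ pass to the limit, so $K=A^{-1}(\Lambda-H)_+$.

For any $\Theta'$ of unit norm, (S1) holds with this $\Lambda$ and without its last term. Therefore $\Theta$ is a minimizer and $K$ is unique. Bounds are preserved by weak-$*$ limits, so $|\Lambda/(ap^2)-1|\le\eta$ almost everywhere whenever $A\ge C'_\eta$.

**Step 5: finishing the proof.** It suffices to prove (7)–(9) with relative error $o(1)$ along any sequence with $\min(A_n,B_n)\to\infty$ and any points $\phi_n\ne\phi_n'$. Rescale at $\phi_n$. By Steps 3 and 4 and (S5), $V_n\to1$ locally uniformly. Lemma 1(b) gives

$$\kappa_n(z,w)\to c_d\Phi(|z-w|)$$

locally uniformly, together with the mixed derivatives $\nabla_1\nabla_2$. With (S6), this proves (7).

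For (8), pass to a subsequence along which $d_{\mathcal N_s}(\phi_n,\phi_n')/h_n$ is bounded or tends to infinity.

If it tends to infinity, then $K_n(\phi_n,\phi_n')=o(\rho_n(\phi_n))$ by Lemma 1(c). Since $\Phi$ vanishes at infinity, (8) follows from (7).

If it is bounded, let $z_n$ be the coordinate of $\phi_n'$. Then

$$
\begin{aligned}
\kappa_n(0,0)+\kappa_n(z_n,z_n)-2\kappa_n(0,z_n)&=\int_0^1\!\!\int_0^1z_n^\top\nabla_1\nabla_2\kappa_n(uz_n,u'z_n)\,z_n\,du\,du'\\
&=2c_d\big(1-\Phi(|z_n|)\big)+o(|z_n|^2).
\end{aligned}
$$

On bounded sets $1-\Phi(|z|)\ge c|z|^2$, so the error is relative. Since $\rho_n(\phi_n')/\rho_n(\phi_n)\to1$, (8) follows from (S6).

For (9), let $\Pi_n$ be the kernel, with respect to $\mu$, of the projection $\mathbf 1_{(0,\infty)}(\mathcal L_n)$. Bound the indicator above and below by continuous functions that agree with it outside a small neighborhood of $0$. Lemma 1(b) then gives

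$$f(\phi_n)h_n^d\,\Pi_n(\phi_n,\phi_n)\to\omega_d/(2\pi)^d .$$

The points $\phi_n$ are arbitrary, so the convergence is uniform. Integrating in $N_*=\int\Pi_n(\phi,\phi)d\mu$ proves (9). ∎

### S1.3 Proof of Corollary 1

Under (4), equation (6) reads

$$\frac{c_dp^{d+2}}{\lambda(b-1)}+\frac{fp^2}{\lambda}=1 .$$

In case (a), $p^2\le p_0^2=o(\lambda)$, so $\rho\to1$ and $p/p_0\to1$. The stated properties of $\Phi$ imply $(1-\Phi(pu))/(1-\Phi(p_0u))\to1$ uniformly in $u>0$. In case (b), $p^2\le\lambda/f$, so $\rho\to0$ and $p^2\sim\lambda/f$. The formulas follow from (7)–(10).

It remains to prove the last claim in (a). The range of $K$ is finite dimensional, is invariant under $\Lambda-H$, and contains the strictly positive top eigenfunction $u$ of $\Lambda-H$. If it were invariant under $H$, it would contain $\Lambda^ju$ for all $j$. Some nonzero polynomial in $\Lambda$ would then vanish identically, so the continuous function $\Lambda$ would be constant. But $\Lambda/p_0^2\to f$ uniformly by (S10). ∎

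### S1.4 Proof of Theorem 3

Put $\delta'=\delta+m^{-1/(d+2)^2}$. On the event of Lemma 4, $J_{\mathcal M}(\hat\Theta)-J(\Theta^*)\le C\delta'$. Let $\bar K$ be the Gram kernel of the fiber average of $\hat\Theta$. By (2), (S4) and the Poincaré inequality on $\mathcal M$,

$$\|\bar K-K\|_2^2+\|\hat\Theta^\perp\|_2^2\le C\delta' .$$

On a closed $q$-dimensional manifold, a function of bounded Lipschitz norm satisfies $\|u\|_\infty\le C\|u\|_2^{2/(q+2)}$, as one sees by integrating near its maximum. The difference of distances in the theorem is therefore at most

$$2\|\hat\Theta^\perp\|_\infty+2\|\bar K-K\|_\infty^{1/2}\le C\epsilon_m .$$

The rest is the usual margin argument (Audibert and Tsybakov, 2007). Fix a test point $x$ with latent variable $\phi$. By the Chernoff bound, with probability at least $1-e^{-k/4}$, at least $k$ labeled latent variables lie within $C(k/s)^{1/d}$ of $\phi$. By Theorem 2, $\Theta^*$ is bi-Lipschitz on $\mathcal N_s$. On this event, the $k$ nearest neighbors under $\hat\Theta$ therefore have latent distance at most $C((k/s)^{1/d}+\epsilon_m)$ from $\phi$.

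Let $\hat\gamma(x)$ be the fraction of positive labels among them, and put $\Delta_0=C((k/s)^{1/d}+\epsilon_m)^\alpha+k^{-1/2}$. Hoeffding's inequality gives

$$\mathbb P\big(|\hat\gamma(x)-\gamma(x)|\ge\Delta_0+u\big)\le2e^{-2ku^2}+e^{-k/4}.$$

The classifier can differ from the Bayes rule only where $|\hat\gamma-\gamma|\ge|\gamma-1/2|$. Splitting $|\gamma-1/2|$ into dyadic ranges and using Assumption 2, we get

$$
r(\hat h_{\hat\Theta})\le C\Delta_0^{1+\beta}\sum_{j\ge0}2^{j(1+\beta)}e^{-2(2^j-1)^2}+e^{-k/4}.
$$

The choice of $k$ completes the proof. ∎

### S1.5 Technical Lemmas and Proofs

**Lemma 1.** *Adopt the notation of Step 1 in Section S1.2. Let $F$ be continuous and vanish near $-\infty$, and let $\kappa_n^F$ be the kernel of $F(\mathcal L_n)$ with respect to $\mu_n$.*

*(a) The kernel $\kappa_n^F$, its first derivatives and $\nabla_1\nabla_2\kappa_n^F$ are bounded and $1/2$-Hölder in $g_n$, uniformly in $n$. The same regularity holds for the kernel $\kappa_V^F$ of $F(V+\Delta)$ when $V$ is bounded.*

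*(b) If $V_n\to V$ in $L^\infty_{\rm loc}(\mathbb R^d)$, then $\kappa_n^F\to\kappa_V^F$ locally uniformly, together with these derivatives.*

*(c) In the situation of (b), $\kappa_n^F(\phi_n,\phi_n')\to0$ whenever the $g_n$-distance between $\phi_n$ and $\phi_n'$ tends to infinity.*

*Proof.* (a) Choose $C_1$ with $T_n=C_1-\mathcal L_n\succeq I$ for all $n$. On unit $g_n$-balls, $H_n$ is uniformly elliptic with uniformly smooth coefficients. Iterate the interior $W^{2,q}$ estimate (Gilbarg and Trudinger, 2001, Theorem 9.11) and the Sobolev embedding. This gives $j=j(d)$ with

$$\|T_n^{-j}u\|_{C^{1,1/2}}\le C\|u\|_{L^2(\mu_n)} .$$

Thus $(T_n^{-j}u)(\phi)=\langle e_\phi,u\rangle$, where the map $\phi\mapsto e_\phi\in L^2(\mu_n)$ is bounded in $C^{1,1/2}$. We have

$$\kappa_n^F(\phi,\phi')=\langle e_\phi,T_n^{2j}F(\mathcal L_n)e_{\phi'}\rangle .$$

The middle operator is uniformly bounded, which proves (a). The same argument applies on $\mathbb R^d$.

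(b) Identify $L^2$ of a coordinate ball of radius $c/h_n$ with a subspace of $L^2(\mathbb R^d)$, by multiplying by the square root of the density of $\mu_n$. Extend this arbitrarily to a unitary map $I_n:L^2(\mu_n)\to L^2(\mathbb R^d)$. For $u\in C_c^\infty(\mathbb R^d)$ we have $I_n\mathcal L_nI_n^{-1}u\to(V+\Delta)u$ in $L^2$.

Convergence of self-adjoint operators on a core implies strong resolvent convergence, and hence strong convergence of their bounded continuous functions (Kato, 1976, Corollary VIII.1.6; Reed and Simon, 1980, Theorem VIII.20). We may take $F$ bounded, since the spectra are uniformly bounded above. So $\kappa_n^F\to\kappa_V^F$ when tested against products of test functions. Part (a) and the Arzelà–Ascoli theorem give the claim.

(c) Applying (b) to $F^2$ gives

$$\int\kappa_n^F(\phi_n,\cdot)^2d\mu_n\to\int\kappa_V^F(0,w)^2dw .$$

The integrands also converge locally uniformly, so no part of the integral escapes to infinity. If $|\kappa_n^F(\phi_n,\phi_n')|\ge c$ along a subsequence, then by (a) a ball of fixed radius about $\phi_n'$ would carry a fixed part of it. This is a contradiction. ∎

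**Lemma 2.** *There are $\ell_\varrho,\ell_\tau,\ell_\sigma\in L^1(\mathbb R^d)$ such that, for all real $W$ with $r=\|W\|_\infty$ small enough,*

$$
\|\varrho_{1+W}-\varrho_1-\ell_\varrho*W\|_\infty\le Cr^{4/3},
$$

*and likewise for $\tau$ and $\sigma$. Moreover, $\varrho_1=\tau_1+\sigma_1=c_d$, and for all $\xi$ the Fourier transforms satisfy*

$$
\hat\ell_\varrho(\xi)>0,\qquad \hat\ell_\tau(\xi)+\hat\ell_\sigma(\xi)=c_d+(1-|\xi|^2/2)\,\hat\ell_\varrho(\xi).
$$

*Proof.* Let $\mathcal L=1+\Delta$. Let $F(y)$ be $y_+$ or $y_+^2$, and let $\partial$ be the identity or a first partial derivative. By translation invariance, it suffices to expand

$$\mathcal D(W)=\partial_z\partial_w\kappa^F_{1+W}(0,0).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Gamma(y)=F(y)e^{-2y}\chi(y/2)$ and $u_W=\partial_ze^{\mathcal L+W}(z,\cdot)|_{z=0}$. For $r\le1$,

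$$\mathcal D(W)=\langle u_W,\Gamma(\mathcal L+W)u_W\rangle .$$

*The vector $u_W$.* The heat kernel $G_y$ satisfies $|\partial G_y|\le Cy^{-1/2}G_{2y}$ for $y\le1$. So the $j$th term of the Dyson series for $u_W$, with $j\ge1$, is bounded pointwise by $Cr^jG_2/(j-1)!$. Hence in $L^2$,

$$u_W=u_0+\dot u(W)+O(r^2),$$

where $\dot u$ is linear and $\|\dot u(W)\|_2\le Cr$. By the same bound and Fubini's theorem, for each $u\in L^2$ the functional $W\mapsto\langle\dot u(W),u\rangle$ is integration against an $L^1$ function.

*The smooth part of $\Gamma$.* For $r\le\vartheta\le1/8$, put $\Gamma_\vartheta(y)=\Gamma(y)(1-\chi(y/\vartheta))$. For $\Psi\in C_c^\infty(\mathbb R)$, Fourier inversion and Duhamel's formula for $e^{iy(\mathcal L+W)}$ give

$$
\|\Psi(\mathcal L+W)-\Psi(\mathcal L)\|\le r\|\widehat{\Psi'}\|_1,\qquad 
\|\Psi(\mathcal L+W)-\Psi(\mathcal L)-\dot\Psi(W)\|\le r^2\|\widehat{\Psi''}\|_1, \tag{S11}
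$$

where

$$\dot\Psi(W)=\frac i{2\pi}\int\hat\Psi(y)\int_0^ye^{i(y-y')\mathcal L}We^{iy'\mathcal L}\,dy'\,dy .$$

The first three derivatives of $\Gamma_\vartheta$ have $L^2$ norms $O(1)$, $O(\vartheta^{-1/2})$ and $O(\vartheta^{-3/2})$. By the inequality $\|\hat u\|_1\le C(\|u\|_2\|u'\|_2)^{1/2}$, both Fourier norms in (S11) are $O(1/\vartheta)$ for $\Psi=\Gamma_\vartheta$. Consequently,

$$
\langle u_W,\Gamma_\vartheta(\mathcal L+W)u_W\rangle=\langle u_0,\Gamma_\vartheta(\mathcal L)u_0\rangle+\ell_\vartheta(W)+O(r^2/\vartheta),
$$

where $\ell_\vartheta(W)=2\langle\dot u(W),\Gamma_\vartheta(\mathcal L)u_0\rangle+\langle u_0,\dot\Gamma_\vartheta(W)u_0\rangle$. The second term integrates $W$ against an absolutely convergent integral of products of two $L^2$ functions. So $\ell_\vartheta$ is represented by an $L^1$ function.

*The rough part of $\Gamma$.* We have $0\le\Gamma-\Gamma_\vartheta\le C\vartheta\,\chi(\cdot/2\vartheta)^2$. The function $\hat u_0$ is bounded, and the shell $\{|1-|\zeta|^2|\le4\vartheta\}$ has volume $O(\vartheta)$. Hence $\|\chi(\mathcal L/2\vartheta)u_0\|_2\le C\sqrt\vartheta$. The first bound in (S11) then gives

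$$\|\chi((\mathcal L+W)/2\vartheta)u_W\|_2\le C(\sqrt\vartheta+r/\vartheta).$$

The rough part thus contributes $O(\vartheta^2+r^2/\vartheta)$ to both $\mathcal D(W)$ and $\mathcal D(0)$. Altogether,

$$
|\mathcal D(W)-\mathcal D(0)-\ell_\vartheta(W)|\le C(\vartheta^2+r^2/\vartheta). \tag{S12}
$$

*Removing the cutoff.* Apply (S12) at $\vartheta$ and at $\vartheta'\in[\vartheta/2,\vartheta]$, to all $W$ of norm $\vartheta^{3/2}$. This gives $\|\ell_\vartheta-\ell_{\vartheta'}\|_1\le C\sqrt\vartheta$. Summing over dyadic scales, $\ell_\vartheta$ converges in $L^1$ as $\vartheta\to0$, with error $O(\sqrt\vartheta)$. The choice $\vartheta=r^{2/3}$ in (S12) proves the expansion.

*The symbols.* Put $E=1-|\zeta|^2$ and $E'=1-|\zeta+\xi|^2$. Write $\Psi[E,E']=(\Psi(E)-\Psi(E'))/(E-E')$, understood as a derivative when $E=E'$. Extend $\ell_\vartheta$ complex linearly and take $W(z)=e^{i\xi\cdot z}$.

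By Duhamel's formula, for $\Psi=\exp$ and $\Psi=\Gamma_\vartheta$, the first variation of $\Psi(\mathcal L)$ sends $e^{i\zeta\cdot z}$ to $\Psi[E,E']e^{i(\zeta+\xi)\cdot z}$. By the product rule for divided differences, the terms of $\ell_\vartheta$ add up to the divided difference of $e^{2y}\Gamma_\vartheta(y)$. These functions are uniformly Lipschitz on $(-\infty,1]$, vanish for $y\le0$, and agree there with $F$ outside $[0,2\vartheta]$. Dominated convergence gives

$$
\big(\hat\ell_\varrho,\ \hat\ell_\tau,\ \hat\ell_\sigma\big)(\xi)=\int\Big(y_+[E,E'],\ \ \zeta\cdot(\zeta+\xi)\,y_+[E,E'],\ \ y_+^2[E,E']\Big)\frac{d\zeta}{(2\pi)^d}.
$$

The first integrand is nonnegative, and it is positive for $|\zeta|<1$. So $\hat\ell_\varrho>0$. The identity for $\hat\ell_\tau+\hat\ell_\sigma$ follows from

$$
y_+^2[E,E']=\frac{E_++E'_+}2+\frac{E+E'}2\,y_+[E,E'],\qquad \zeta\cdot(\zeta+\xi)+\frac{E+E'}2=1-\frac{|\xi|^2}2 .
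$$

Finally, $|\zeta|^2E_++E_+^2=E_+$ gives $\tau_1+\sigma_1=\varrho_1=c_d$. ∎

**Lemma 3.** *There is $r_0\in(0,1/2)$, depending only on $d$, with the following property. If $\|V-1\|_\infty\le r_0$ and $V$ satisfies (S9) for some $\varepsilon\in[0,\infty)$, then $V\equiv1$.*

*Proof.* Put $W=V-1$, $r=\|W\|_\infty$ and $\ell=2\ell_\varrho-\ell_\tau-\ell_\sigma\in L^1$. By the second equation of (S9) and Lemma 2,

$$
(1-\tfrac12\Delta)\varrho_V=(2+W)\varrho_V-\tau_V-\sigma_V=c_d+c_dW+\ell*W+\mathcal R,\qquad\|\mathcal R\|_\infty\le Cr^{4/3}.
$$

Substituting the first equation of (S9) on the left gives

$$\big(c_d+\varepsilon-\tfrac\varepsilon2\Delta\big)W+\ell*W=-\mathcal R .$$

Let $Q_\varepsilon$ be the positive measure with Fourier transform $(c_d+\varepsilon+\varepsilon|\xi|^2/2)^{-1}$. Its mass is $1/(c_d+\varepsilon)$. Convolving with it, we obtain

$$(\delta_0+Q_\varepsilon*\ell)*W=-Q_\varepsilon*\mathcal R .$$

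By Lemma 2, $c_d+\hat\ell=(1+|\xi|^2/2)\hat\ell_\varrho$. Therefore

$$1+\hat Q_\varepsilon\hat\ell=\hat Q_\varepsilon\,(1+|\xi|^2/2)(\hat\ell_\varrho+\varepsilon)>0 .$$

Wiener's lemma states that $\delta_0+u$, with $u\in L^1$, is invertible in the convolution algebra $\mathbb C\delta_0\oplus L^1$ whenever $1+\hat u$ has no zero. So $\delta_0+Q_\varepsilon*\ell$ is invertible.

The map $\varepsilon\mapsto Q_\varepsilon*\ell$ is continuous from $[0,\infty]$ to $L^1$, with value $\ell/c_d$ at $0$ and value $0$ at $\infty$. Inversion is continuous, so the inverses are bounded uniformly in $\varepsilon$. We conclude that $r\le Cr^{4/3}$, with $C$ depending only on $d$. For $r_0$ small enough, this forces $r=0$. ∎

**Lemma 4.** *Fix $b,\lambda,\nu$ and $R$, and let $t\le1$. With probability at least $1-m^{-2}$, all encoders of any width with $\|\Theta\|_{C^2}\le R$ satisfy*

$$|L_{m,t}(\Theta)-J_{\mathcal M}(\Theta)|\le C\big(\sqrt t+t^{-(d+1)/2}m^{-1/(d+2)}\big).$$

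*Proof.* The Euclidean and geodesic distances on $\mathcal M$ are comparable. Fix $x$ in the fiber of $\phi$, and use normal coordinates $x'=\exp_xz$. Then

$$\|x-x'\|^2=|z|^2+O(|z|^4),\qquad \|\Theta(x')-\Theta(x)\|^2=\|d\Theta_x(z)\|^2+O(|z|^3),$$

and $P$ has density $f(\phi)(1+O(|z|))/\mathrm{Vol}\,\mathcal N_v$. Gaussian integration gives

$$\iint U_0\,d\mu\,d\mu=\int f\|\nabla\Theta\|^2dP+O(\sqrt t).$$

The gradient of $\bar\Theta$ has only $\phi$-components, and the $\phi$-derivatives of $\Theta^\perp$ average to zero on each fiber. The cross term between them therefore vanishes, and $\iint U\,d\mu\,d\mu=J_{\mathcal M}(\Theta)+O(\sqrt t)$.

Next, the function $e^{-\|x-x'\|^2/t}\|\Theta(x)-\Theta(x')\|^2$ and its gradient are bounded by $C\sqrt t\,e^{-cd_{\mathcal M}(x,x')^2/t}$. Averaging over the fibers contributes a factor $Ct^{d_v/2}$. Hence the supremum and the Lipschitz constant of $U$ are at most $Ct^{-(d+1)/2}$. Let $\hat\mu_m$ be the empirical measure of the $\phi_i$, and let $\mathcal W_1$ be the Wasserstein distance. Then

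$$\Big|L_{m,t}(\Theta)-\iint U\,d\mu\,d\mu\Big|\le Ct^{-(d+1)/2}\big(\mathcal W_1(\hat\mu_m,\mu)+1/m\big).$$

A partition of $\mathcal N_s$ into $O(u^{-d})$ cells of diameter $u$ gives $\mathbb E\,\mathcal W_1(\hat\mu_m,\mu)\le u+C(mu^d)^{-1/2}$. Take $u=m^{-1/(d+2)}$. By the bounded differences inequality, $\mathcal W_1(\hat\mu_m,\mu)\le Cm^{-1/(d+2)}$ with probability at least $1-m^{-2}$. ∎
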